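# STARTING RADII OF OPTIMAL ORDER FOR NONLINEAR EQUATIONS UNDER AFFINE INVARIANT HYPOTHESES ON THE SECOND FRÉCHET DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be a regular zero of an operator $F$ between real Banach spaces. Let $b$ bound $F'(x^*)^{-1}F''(x^*)$, and let $m$ be a Hölder constant, with exponent $\lambda$, of $F'(x^*)^{-1}F''$ at $x^*$. Inexact Newton methods are known to converge from a distance of order $\min\{b^{-1},m^{-1/(1+\lambda)}\}$. We determine, up to absolute constants, the largest distance from which some method can locate a zero of $F$, not necessarily $x^*$, with a number of evaluations of $F,F',F''$ independent of the dimension. It is
$$\min\{(mb^2)^{-1/(3+\lambda)},\ m^{-1/(1+\lambda)}\},$$
which exceeds the Newton radius by an unbounded factor. Below this distance one evaluation suffices in every Banach space. Above it, order $n$ evaluations are needed in Euclidean $n$-space, even by randomized methods. We also give upper and lower bounds for the passage from polynomial to exponential cost at larger distances. If $F'(x^*)$ is known, the optimal order becomes $m^{-1/(1+\lambda)}$, independently of $b$. Only evaluations are counted, not arithmetic work, and the hypotheses are assumed on a ball whose radius is four times the starting distance.

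2020 *Mathematics Subject Classification*: 65J15, 65H10, 65Y20.

*Key words and phrases*: inexact Newton method, Banach space, affine invariance, second Fréchet derivative, radius of convergence, evaluation complexity.

**1. Introduction.** We ask how good an initial guess has to be for solving the equation
$$F(x)=0, \tag{1}$$
where $F$ maps an open convex subset $D$ of a real Banach space $E_1$ into a real Banach space $E_2$. Write $U(x,t)$ for the open ball with centre $x$ and radius $t$. Fix $x_0\in E_1$, $\lambda\in[0,1]$, $b\ge0$ and $m,r>0$.

The class $\mathcal P=\mathcal P_\lambda(b,m,r)$ consists of the twice continuously Fréchet-differentiable operators $F$ having a zero $x^*$ with the following properties: $\|x_0-x^*\|\le r$; $U(x^*,4r)\subseteq D$; the operator $A=F'(x^*)$ has a bounded inverse; and
$$\|A^{-1}F''(x^*)\|\le b,\qquad \|A^{-1}[F''(x)-F''(x^*)]\|\le m\|x-x^*\|^\lambda\quad (x\in U(x^*,4r)). \tag{2}$$

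Argyros [2] used conditions (2) to study the inexact Newton methods of [3] under the affine invariant forcing condition of Ypma [15]:
$$F'(x_i)(x_{i+1}-x_i)=-F(x_i)+r_i,\qquad \|F'(x_i)^{-1}r_i\|\le c_i\|F'(x_i)^{-1}F(x_i)\|. \tag{3}$$
One of his aims was to admit more starting points than hypotheses on $F'$ do. For $c_i\le c<1$ with $c$ fixed, his radius is of order
$$\rho_0=\min\{b^{-1},\ m^{-1/(1+\lambda)}\}.$$

To find out how much (2) can yield, we allow arbitrary methods. A *method with $N$ evaluations* knows $x_0,\lambda,b,m,r$. It chooses at most $N$ points one after another, receives $F,F',F''$ at each of them, and returns a point $y$. Computation between evaluations is unrestricted. Put
$$\kappa=1+br,\qquad \mu=mr^{1+\lambda},\qquad \sigma=\mu\kappa. \tag{4}$$
The method *locates a zero* if $y$ is within $r/(100\kappa)$ of some zero of $F$. We do not insist on $x^*$ itself, since already $x-bx^2/2$ has a second zero at distance $2/b$. The methods of Section 2 do more: every sequence (3) with $c_i\le1/2$ started at their output converges to a zero, quadratically if $c_i=0$.

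Sharp radii for Newton's method are given in [4], [12], [14]. The work closest to ours is that of Traub and Woźniakowski [13]. They considered iterations which pass to a zero of a Taylor polynomial of $F$, and showed that the radius of convergence can grow with the degree. Lemma 4 below, which places some zero of the quadratic Taylor polynomial near $x^*$, is a statement of that type and is not claimed as new. Quadratic models also underlie the tensor methods of Schnabel and Frank [9]. Lower bounds for other classes of equations can be found in [5], [10]. For contractive and nonexpansive maps, Jang and Ryu [6] showed that higher derivatives do not improve the worst case. Under (2) they do (see Remark 1).

We prove that the largest starting distance compatible with a dimension-free number of evaluations is, up to absolute constants,
$$\rho_1=\min\{(mb^2)^{-1/(3+\lambda)},\ m^{-1/(1+\lambda)}\}. \tag{5}$$
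For $\lambda=1$ and fixed $m$, this decreases like $b^{-1/2}$, whereas $\rho_0$ decreases like $b^{-1}$. The table summarizes our bounds in dimension $n$. The upper bounds hold for all norms and the lower bounds for the Euclidean norm. Throughout, $C,C_0,C_1,\dots$ denote absolute constants, taken to be at least 2.

| Range | Evaluations sufficient | Evaluations necessary |
|---|---|---|
| $\mu\kappa^2\le10^{-6}$ | $1$, also for $n=\infty$ | |
| $\mu\kappa^2\ge C,\ \sigma\le10^{-6}n^{-1/2}$ | $4n^2+2$ | $n/4-3$ |
| $\mu\kappa^2\ge C,\ \sigma\le10^{-6}$ | $6n^2e^{Cn\sigma^2\log(1/\sigma)}$ | $e^{n\sigma^2/C}/(8n)-1$, if $\kappa\ge Cn^7$ |
| $\sigma\ge C,\ \mu\le10^{-2}$ | $(C\sigma)^{n/(2+\lambda)}$ | $(\sigma/C)^{(n-1)/(2+\lambda)}-1$ |

The cause of these changes is affine invariance. While $\sigma$ is small, the Taylor polynomial at $x_0$ has a zero near $x^*$. It may also have many zeros which correspond to no zero of $F$. The Taylor remainder is small only in the norm $\|A^{-1}\cdot\|$, and the method does not know this norm. The cost is that of choosing a correct zero without it.

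Our results concern evaluations and not running time. Since $\mathcal P$ contains general quadratic systems, any method for it must be able to solve those. We have not optimized the constants, and the gaps visible in the last three rows of the table remain open.

**2. Convergence analysis.** Replacing $F(x)$ by $F(x_0+rx)$ preserves (3) and (4). In this section we therefore take $x_0=0$ and $r=1$, so that $m=\mu$ and $b=\kappa-1$. We assume throughout the section that $F\in\mathcal P$ and $\mu\le10^{-2}$.

Let $B_t=\{x:\|x\|\le t\}$, and let
$$P_z(x)=F(z)+F'(z)(x-z)+\tfrac12F''(z)(x-z)^2 .$$
For an operator $H$ define
$$\eta_H(y)=\|H'(y)^{-1}H(y)\|,\qquad b_H(y)=\|H'(y)^{-1}H''(y)\|.$$
Both are taken to be infinite if $H'(y)$ is not invertible.

The first lemma is a standard form of the Kantorovich theorem, combined with the local estimate of [15].

LEMMA 1. *Let $H$ be twice continuously differentiable on $U(y,1)$, with $J=H'(y)$ invertible. Suppose that $\|J^{-1}H''\|\le L$ on this ball, where $L\ge1$, and that $\eta=\eta_H(y)\le1/(16L)$. Then $H$ has a zero $\bar x$ with*
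$$\|\bar x-y\|\le2\eta,\qquad \|H'(\bar x)^{-1}J\|\le2 .$$
*Every sequence* (3) *for $H$ with $c_i\le1/2$ that starts at $y$ converges to $\bar x$, and*
$$\|x_{i+1}-\bar x\|\le(c_i+2L\|x_i-\bar x\|)\,\|x_i-\bar x\|. \tag{6}$$

*Proof.* The map $x\mapsto x-J^{-1}H(x)$ moves $y$ by $\eta$. On the closed ball of radius $2\eta$ about $y$ it has Lipschitz constant at most $1/8$. Hence it has a fixed point $\bar x$ there.

Let $e=\|x-\bar x\|\le2\eta$. Then $\|J^{-1}H'(x)-I\|\le4L\eta\le1/4$, so $\|H'(x)^{-1}J\|\le2$. By Taylor's formula the exact Newton step from $x$ ends within $Le^2$ of $\bar x$, and so it has length at most $e+Le^2$. The inexact step therefore ends within
$$Le^2+c_i(e+Le^2)\le(c_i+2Le)e\le\tfrac34e$$
of $\bar x$. The result follows by induction. ∎

The next lemma compares the unknown operator $A$ with operators that a method can compute.

LEMMA 2. *For $z\in B_2$,*
$$\|A^{-1}P_z(x^*)\|\le\mu\|z-x^*\|^{2+\lambda},\qquad \|P_z'(x^*)^{-1}A\|\le2. \tag{7}$$
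*If in addition $y\in B_2$ and $b_{P_z}(y)\le\beta$, where $\beta\ge1$, then*
$$\|P_z'(y)^{-1}A\|\le8\beta. \tag{8}$$

*Proof.* Let $t=\|z-x^*\|\le3$. By (2), $\|A^{-1}(F''-P_z'')\|\le2\mu t^\lambda$ on the segment from $z$ to $x^*$. Integrating twice gives the first bound in (7). Integrating once gives
$$\|A^{-1}P_z'(x^*)-I\|\le2\mu t^{1+\lambda}\le18\mu\le\tfrac12,$$
and the second bound follows. Since $P_z$ is quadratic,
$$P_z'(y)^{-1}P_z'(x^*)=I+P_z'(y)^{-1}P_z''\cdot(x^*-y).$$
This operator has norm at most $1+3\beta\le4\beta$, which together with (7) proves (8). ∎

Call a point $y\in B_2$ *accepted* if
$$b_F(y)\le10\kappa,\qquad \eta_F(y)\le\frac1{400\kappa}. \tag{9}$$
As with Smale's test for analytic maps [11], this is decided by data at the single point $y$.

LEMMA 3. *An accepted point $y$ lies within $1/(200\kappa)$ of a zero $\bar x$ of $F$. Every sequence* (3) *with $c_i\le1/2$ that starts at $y$ converges to $\bar x$ and satisfies* (6) *with $L=20\kappa$.*

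*Proof.* Lemma 2 with $z=y$ gives $\|F'(y)^{-1}A\|\le80\kappa$. If $x\in U(y,1)$, then $\|x-x^*\|<4$ and $\|y-x^*\|\le3$. Thus $\|A^{-1}[F''(x)-F''(y)]\|\le7\mu$, and
$$\|F'(y)^{-1}F''(x)\|\le10\kappa+560\mu\kappa\le20\kappa .$$
Now apply Lemma 1. ∎

LEMMA 4. *Let $z\in B_1$ and $\|z-x^*\|\le t\le1$, where $\sigma t^{2+\lambda}\le10^{-4}$. Then $P_z$ has an accepted zero $y$ with*
$$\|P_z'(y)^{-1}A\|\le4,\qquad b_{P_z}(y)\le4\kappa. \tag{10}$$

*Proof.* Put $\theta=\mu t^{2+\lambda}$, so that $\kappa\theta\le10^{-4}$. By (2), $\|A^{-1}F''(x)\|\le\kappa$ whenever $\|x-x^*\|\le1$. By (7), Lemma 1 applies to $P_z$ at the point $x^*$, with $L=2\kappa$ and $\eta\le2\theta$. It yields a zero $y$ of $P_z$ satisfying (10) and $\|y-x^*\|\le4\theta$. In particular $y\in B_2$.

On the segment from $x^*$ to $y$ we have $\|A^{-1}F'-I\|\le4\kappa\theta\le1/4$. Hence $\|F'(y)^{-1}A\|\le2$ and $\|A^{-1}F(y)\|\le5\theta$. So $b_F(y)\le2\kappa$ and $\eta_F(y)\le10\theta$, and (9) holds. ∎

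Write $P=P_0$, and define the set of *candidates* by
$$Z=\{y\in B_2: P(y)=0,\ b_P(y)\le4\kappa\}.$$
It is determined by one evaluation at $x_0$. Each candidate $y$ defines a norm $\|v\|_y=\|P'(y)^{-1}v\|$ on $E_2$.

LEMMA 5. *Let $\sigma\le10^{-6}$.*

(a) *A candidate $y$ with $\|F(y)\|_y\le1/(800\kappa)$ is accepted.*

(b) *Every candidate $y$ satisfies $\|F(y)\|_y\le256\mu\kappa$.*

(c) *There is an accepted candidate $y^*$ such that $\|F(y)\|_{y^*}\le32\mu$ for all $y\in Z$.*

*Proof.* Let $R=F-P$. On $B_2$ we have $\|A^{-1}R''\|\le4\mu$, and therefore $\|A^{-1}R'\|\le8\mu$ and $\|A^{-1}R\|\le8\mu$. If $y\in Z$, then $F(y)=R(y)$, and $\|P'(y)^{-1}A\|\le32\kappa$ by (8). This proves (b).

For (c), take the point given by Lemma 4 with $z=0$ and $t=1$, and use the first bound in (10).

For (a), note that $\|P'(y)^{-1}R'(y)\|\le256\sigma\le1/2$. Hence $\|F'(y)^{-1}P'(y)\|\le2$. Consequently $b_F(y)\le2(4\kappa+128\sigma)\le10\kappa$ and $\eta_F(y)\le2\|F(y)\|_y$. ∎

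THEOREM 1. *Let $E_1,E_2$ be any real Banach spaces, and let $\mu\kappa^2\le10^{-6}$. Then $Z$ is nonempty and all its points are accepted. Thus one evaluation suffices to locate a zero of every $F\in\mathcal P$, and the inexact Newton methods* (3) *with $c_i\le1/2$ converge from the point obtained.*

*Proof.* We have $\sigma\le10^{-6}$ and $256\mu\kappa\le1/(800\kappa)$. Apply Lemmas 5 and 3. ∎

When $\mu\kappa^2$ is large, a candidate may be rejected. Its residual then gives information about $A$, which can be used to discard other candidates. To measure the progress we use Alon's bound on the rank of a perturbed identity matrix [1]. We recall its proof in the form needed.

LEMMA 6. *Let $\varepsilon>0$ and $\varepsilon^2\le1/12$. Put $K=2n$ if $12n\varepsilon^2\le1$, and $K=2\exp(48n\varepsilon^2\log(1/\varepsilon))$ otherwise. Suppose that a $q\times q$ matrix has rank at most $n$, unit diagonal, and off-diagonal entries of modulus at most $\varepsilon$. Then $q\le K$.*

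*Proof.* Let $k=\lceil12n\varepsilon^2\rceil$, and raise every entry to the power $k$. The new matrix has rank at most
$$d=\binom{n+k-1}{k}\le\Big(\frac{e(n+k)}k\Big)^k\le(2\varepsilon^2)^{-k}.$$
The squared trace of a matrix is at most its rank times the sum of the squares of its entries. Thus $q^2\le d(q+q^2\varepsilon^{2k})\le dq+q^2/2$, and $q\le2d$. If $k=1$, then $d=n$. Otherwise $k\le24n\varepsilon^2$ and $d\le\varepsilon^{-2k}$. ∎

THEOREM 2. *Let $\dim E_1=\dim E_2=n<\infty$, with arbitrary norms. A deterministic method finds an accepted point, and so locates a zero, for every $F\in\mathcal P$ with at most*

(a) $4n^2+2$ *evaluations if $\sigma\le10^{-6}n^{-1/2}$;*

(b) $6n^2\exp(Cn\sigma^2\log(1/\sigma))$ *evaluations if $\sigma\le10^{-6}$;*

(c) $(10^7(1+\sigma))^{n/(2+\lambda)}$ *evaluations if $\mu\le10^{-2}$.*

*Proof.* (a), (b). Put $\varepsilon=25600\sigma$, and let $K$ be as in Lemma 6. Candidates are nonsingular zeros of $n$ equations of degree at most two. By Bézout's theorem, $|Z|\le2^n$.

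The method evaluates at $x_0$ and sets $S=Z$. In each round it evaluates at a point $y\in S$, chosen as described below. If $y$ is accepted, it stops. Otherwise it sets $v=F(y)$ and removes from $S$ the set
$$S(v)=\{y'\in S:\|v\|_{y'}>32\mu\}.$$
By Lemma 5, the point $y^*$ is never removed, and in an unsuccessful round
$$\|v\|_y>\frac1{800\kappa}. \tag{11}$$

We claim that some $y\in S$ has the following property: every $v\in E_2$ satisfying (11) has $|S(v)|\ge|S|/(2K)$. The method uses such a $y$. This choice requires no evaluation, since the property involves only $P$ and $S$.

Suppose the claim is false. For each $y\in S$ choose $v_y$ satisfying (11) with $|S(v_y)|<|S|/(2K)$. Since $\varepsilon<1$, we have $y\in S(v_y)$. Join each $y$ to the other elements of $S(v_y)$. The resulting graph on $S$ has average degree $\bar d<|S|/K-2$. By Turán's theorem it has an independent set $S'$ with
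$$|S'|\ge\frac{|S|}{\bar d+1}>K .$$
By (11) and the Hahn–Banach theorem, there are linear functionals $f_y$ on $E_2$ with
$$f_y(v_y)=1,\qquad |f_y(v)|\le800\kappa\|v\|_y\quad(v\in E_2).$$
For distinct $y,y'\in S'$ we have $\|v_{y'}\|_y\le32\mu$, and so $|f_y(v_{y'})|\le\varepsilon$. The matrix $(f_y(v_{y'}))_{y,y'\in S'}$ has rank at most $n$. This contradicts Lemma 6 and proves the claim.

After $j$ unsuccessful rounds we therefore have $1\le|S|\le2^ne^{-j/(2K)}$, so $j\le2nK$. The total number of evaluations is at most $2nK+2$. This gives (b). In case (a) we have $12n\varepsilon^2\le1$, so $K=2n$.

(c) Put $t=\min\{1,(10^4\sigma)^{-1/(2+\lambda)}\}$. The ball $B_1$ contains a $t$-net with at most $(3/t)^n$ points. Evaluate at every point $z$ of the net, and then at every nonsingular zero of $P_z$ in $B_2$. By Lemma 4, one of these zeros is accepted. The number of evaluations is at most $(1+2^n)(3/t)^n\le(9/t)^n$, which is within the stated bound. ∎

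**3. Lower bounds.** In this section $E_1=E_2=\mathbb R^n$ with the Euclidean norm. We let methods be randomized, and we let an evaluation return the derivatives of all orders. Let $N$ be the number of evaluations allowed to a method which, for each smooth $F\in\mathcal P$, locates a zero with probability at least $1/2$.

By scaling we take $x_0=0$ and $r=3$. Then
$$b=(\kappa-1)/3,\qquad m\ge\mu/9, \tag{12}$$
and the required accuracy is $3/(100\kappa)$. All our examples are smooth and satisfy (2) on the whole space. Appending equations $x_i=0$ in new variables does not affect (2). An example in one dimension thus gives examples in all higher dimensions and in $\ell^2$.

Fix a smooth function $\chi(y)=\varphi(\|y\|^2)$ which equals 1 for $\|y\|\le1/6$ and 0 for $\|y\|\ge1/3$. Its first two derivatives are bounded independently of the dimension. We begin with the usual counting argument.

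LEMMA 7. *Let $F_0$ be any smooth operator, let $F_1,\dots,F_M\in\mathcal P$ be smooth, and let $V_1,\dots,V_M$ be disjoint closed sets. Suppose that $F_j=F_0$ outside $V_j$, and that $V_j$ contains every point within $3/(100\kappa)$ of a zero of $F_j$. Then $N+1\ge M/2$.*

*Proof.* Fix the random choices of the method and run it on $F_0$, for at most $N$ evaluations and for as long as it is defined. Its evaluation points and its output meet at most $N+1$ of the sets $V_j$. For every other $j$, the run on $F_j$ is identical and fails. Averaging over $j$ and the random choices gives $1/2\le(N+1)/M$. ∎

The main construction attaches a nearly double root to each zero of a quadratic system. A small perturbation then removes these roots everywhere except at one location. It is almost invisible in (2) because it is almost orthogonal to the one direction that $A^{-1}$ magnifies.

LEMMA 8. *Let $Q:\mathbb R^d\to\mathbb R^d$ be a quadratic polynomial map whose zeros $p$ all satisfy $\|p\|\le2$ and $b_Q(p)\le\beta$. Write $y\in\mathbb R^k$ for the first $k$ coordinates of $p$. Suppose that the values of $y$ at the zeros are exactly the unit vectors $y_1,\dots,y_M$, and that*
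$$|\langle y_i,y_j\rangle|\le\varepsilon\le\tfrac12\qquad(i\ne j).$$
*If $n\ge d+k+2$ and*
$$\kappa\ge C_0(1+\beta),\qquad \mu\kappa^2\ge C_0,\qquad \sigma\ge C_0\varepsilon, \tag{13}$$
*then $N+1\ge M/2$.*

*Proof.* Let $0<\delta\le1$. For $j=0,1,\dots,M$ put
$$v_j(y)=2\delta^2\sum_{1\le i\le M,\ i\ne j}\chi(y-y_i)\,y_i .$$
For $x=(p,z,s,t)\in\mathbb R^d\times\mathbb R^k\times\mathbb R\times\mathbb R$ define
$$F_j(x)=\big(Q(p),\ \ z+sy+v_j(y),\ \ \langle y,z\rangle,\ \ s-t^2+\delta^2\big). \tag{14}$$
The vectors $y_i$ are at mutual distance at least 1. So the sets $V_j=\{x:\|y-y_j\|\le1/3\}$ are disjoint, and $F_j=F_0$ outside $V_j$.

Fix $j\ge1$. At a zero of $F_j$ we have $y=y_i$ for some $i$, and the second and third equations give $s=-\langle v_j(y_i),y_i\rangle$. If $i\ne j$, then $s=-2\delta^2$, and the last equation reads $t^2=-\delta^2$. Hence every zero has $y=y_j$, and $V_j$ is as required in Lemma 7.

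One zero is $x^*=(p_j,0,0,\delta)$, where $p_j$ is a zero of $Q$ with $y=y_j$. Its norm is at most 3. The derivative $A=F_j'(x^*)$ is block diagonal, with blocks $Q'(p_j)$ and
$$A_2(z,s,t)=(z+sy_j,\ \langle y_j,z\rangle,\ s-2\delta t).$$
The solution of $A_2(z,s,t)=(f_1,f_2,f_3)$ is
$$s=\langle y_j,f_1\rangle-f_2,\qquad z=f_1-sy_j,\qquad t=\frac{s-f_3}{2\delta}.$$
Therefore
$$\|A_2^{-1}\|\le\frac C\delta,\qquad \|A_2^{-1}(y_i,0,0)\|\le2+\frac{\varepsilon}{2\delta}\quad(i\ne j). \tag{15}$$

The first bound gives $\|A^{-1}F_j''(x^*)\|\le\beta+C_1/\delta$. The difference $F_j''(x)-F_j''(x^*)$ comes from $v_j''(y)$ alone. It vanishes unless $x\in V_i$ for some $i\ne j$. In that case only the $i$th term of $v_j$ contributes, and $\|x-x^*\|\ge2/3$. By the second bound in (15),
$$\|A^{-1}[F_j''(x)-F_j''(x^*)]\|\le C_1(\delta^2+\varepsilon\delta)\|x-x^*\|^\lambda .$$

Choose $\delta=12C_1/\kappa$. If $C_0$ is large enough, (13) implies that $\delta\le1$ and
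$$\beta+\frac{C_1}\delta\le\frac\kappa6\le\frac{\kappa-1}3,\qquad C_1(\delta^2+\varepsilon\delta)=\frac{144C_1^3}{\kappa^2}+\frac{12C_1^2\varepsilon}{\kappa}\le\frac\mu9 .$$
By (12), $F_j\in\mathcal P$, and Lemma 7 applies. ∎

We next obtain exponentially many almost orthogonal vectors from a quadratic system of linear size. The argument is the Gilbert–Varshamov one. The modulus is taken comparable to the length so that few auxiliary variables are needed.

LEMMA 9. *Let $k\ge2$, $0<\varepsilon\le1/2$ and $e^{\varepsilon^2k/4}\ge32k$. Then there is a map $Q$ as in Lemma 8 with*
$$d\le3k+1,\qquad \beta\le Ck^7,\qquad M\ge\frac{e^{\varepsilon^2k/4}}{8k}.$$

*Proof.* Take a prime $q$ with $k<q\le2k$, and put $\Theta=\frac12e^{\varepsilon^2k/4}$. Choose $l\ge1$ so that $M_0=2^kq^{-l}$ lies in $(\Theta/q,\Theta]$. Then $M_0>8$.

Choose an $l\times k$ matrix $\Gamma$ and a vector $\gamma$ of length $l$, with independent entries uniform in $\{0,\dots,q-1\}$. Let
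$$W=\{w\in\{0,1\}^k:\Gamma w\equiv\gamma \pmod q\},\qquad y(w)=\frac{2w-\mathbf 1}{\sqrt k}.$$
The events $w\in W$ have probability $q^{-l}$ and are pairwise independent. By Chebyshev's inequality, $|W|<M_0/2$ has probability at most $4/M_0<1/2$. By Hoeffding's inequality, the expected number of pairs $w\ne w'$ in $W$ with $|\langle y(w),y(w')\rangle|>\varepsilon$ is at most
$$2M_0^2e^{-\varepsilon^2k/2}\le\tfrac12 .$$
We may thus fix $\Gamma,\gamma$ for which there is no such pair and $|W|\ge M_0/2\ge e^{\varepsilon^2k/4}/(8k)$.

For $w\in W$, the $l$ coordinates of $(\Gamma w-\gamma)/q$ are integers in $[0,k-1]$. Write each of them with $h=\lceil\log_2k\rceil$ binary digits. Since $l\le k/\log_2q$, there are at most $2k$ digits in all. Let $\omega$ be the vector consisting of $w$ followed by variables for these digits. Define the affine map
$$\Lambda(\omega)=\Gamma w-\gamma-q\cdot(\text{the vector of numbers with these digits}).$$
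Its coefficients are integers of modulus at most $2k^2$. Its zeros with coordinates in $\{0,1\}$ correspond exactly to the elements of $W$.

Let $Q$ be the system
$$\omega_i^2-\omega_i=0\quad\text{for all }i,\qquad u^2+2\|\Lambda(\omega)\|^2-1=0,$$
written in the variables $p=((2\omega-\mathbf 1)/\sqrt k,\ u)$. At a zero, $\|\Lambda(\omega)\|^2$ is an integer. Hence $\Lambda(\omega)=0$, $u=\pm1$ and $\|p\|\le2$. There $Q'$ is diagonal, with entries $\pm\sqrt k/2$ and $\pm2$. Finally, $\|\Lambda'\|^2\le12k^6$, so $\|Q''\|\le Ck^7$. ∎

THEOREM 3. *There is an absolute constant $C$ such that the following bounds hold in Euclidean $\mathbb R^n$, $n\ge2$, for all randomized methods.*

(a) *If $\mu\kappa^2\ge C$, then $N\ge n/4-3$. In $\ell^2$ no finite $N$ suffices.*

(b) *If $\mu\kappa^2\ge C$, $\sigma\le1$ and $\kappa\ge Cn^7$, then $N+1\ge e^{n\sigma^2/C}/(8n)$.*

(c) *If $\mu\le1$ and $\sigma\ge C$, then $N+1\ge(\sigma/C)^{(n-1)/(2+\lambda)}$.*

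*Proof.* (a) We may assume $n\ge12$. Let $k=\lfloor n/2\rfloor-2$, and consider on $\mathbb R^{k+2}$ the map
$$Q(y,g,u)=\big((y_i^2-y_i)_{i\le k},\ \ g+1-\|y\|^2,\ \ u^2+2g^2-1\big),$$
where $y_i$ now denotes the $i$th coordinate of $y$. At a zero, $g$ is an integer, and the last equation forces $g=0$. So the zeros are $(e_j,0,\pm1)$, where $e_1,\dots,e_k$ is the standard basis. Both $Q''$ and the inverses of $Q'$ at these points are bounded by absolute constants. Lemma 8 with $\varepsilon=0$ gives $N+1\ge k/2$, provided that $\kappa$ is at least an absolute constant $\kappa_0$.

If $\kappa<\kappa_0$, then $\mu\ge C/\kappa_0^2$. In this case fix a unit vector $a\in\mathbb R^n$ and put
$$F_0(x)=a,\qquad F_j(x)=a+\chi(x-e_j)(x-e_j-a)\quad(1\le j\le n). \tag{16}$$
We have $F_j(x)=x-e_j$ for $\|x-e_j\|\le1/6$, and $F_j''$ is bounded by an absolute constant. So (2) holds at $x^*=e_j$ for any $b\ge0$, if $C$ is large. All zeros of $F_j$ lie within $1/3$ of $e_j$. Lemma 7 with $V_j=\{x:\|x-e_j\|\le1/2\}$ gives $N+1\ge n/2$.

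In both cases $N\ge n/4-3$. Letting $n\to\infty$ gives the assertion on $\ell^2$.

(b) For $n\le11$ the bound is trivial if $C$ is large. Otherwise put $k=\lfloor(n-3)/4\rfloor$ and $\varepsilon=\sigma/C_0$, so that $n/8\le k\le n/4$. It suffices to show that
$$N+1\ge\frac{e^{\varepsilon^2k/4}}{32k}.$$
This is trivial if the right side is less than 1. Otherwise it follows from Lemmas 9 and 8.

(c) Here $\kappa\ge\sigma\ge C$, so $\delta=6/\kappa\le1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and fix a unit vector $a\in\mathbb R^{n-1}$. Let $\ell>0$ be chosen below. The closed unit ball of $\mathbb R^{n-1}$ contains $M\ge\ell^{-(n-1)}$ points $y_j$ at mutual distance at least $\ell$. Put $g_j(y)=\delta\chi((y-y_j)/\ell)$ and
$$F_0(t,y)=(t,\ ty+\delta^2a),\qquad F_j(t,y)=F_0(t,y)-g_j(y)\,(1,\ y_j+\delta a).$$
The operator $F_0$ has no zero. So all zeros of $F_j$ satisfy $\|y-y_j\|\le\ell/3$.

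Subtract $y_j+\delta a$ times the first component of $F_j$ from the second. This does not change (2), and it turns $F_j$ into
$$G(t,y)=\big(t-g_j(y),\ \ t(y-y_j)-\delta(t-\delta)a\big).$$
The point $x^*=(\delta,y_j)$ is a zero of norm at most $\sqrt2$, and
$$G'(x^*)^{-1}(f_1,f_2)=(f_1,\ f_1a+f_2/\delta).$$
It follows that $b_G(x^*)\le1/\delta\le(\kappa-1)/3$. The difference $G''(x)-G''(x^*)=(-g_j''(y),0)$ vanishes for $\|x-x^*\|\le\ell/6$. Hence
$$\|G'(x^*)^{-1}[G''(x)-G''(x^*)]\|\le C_2\,\delta\,\ell^{-2-\lambda}\|x-x^*\|^\lambda .$$

Choose $\ell^{2+\lambda}=54C_2/\sigma$. Then $F_j\in\mathcal P$ by (12). Also $\ell\ge1/\sigma\ge1/\kappa$, so $3/(100\kappa)\le\ell/15$. Lemma 7 applies with $V_j=\{x:\|y-y_j\|\le2\ell/5\}$. It gives $N+1\ge\frac12\ell^{-(n-1)}$, which implies (c). ∎

COROLLARY. *Let $\rho_1$ be given by* (5). *If $r\le\rho_1/C$, one evaluation locates a zero of every $F\in\mathcal P_\lambda(b,m,r)$, in all real Banach spaces. If $r\ge C\rho_1$, every method needs at least $n/4-3$ evaluations in Euclidean $\mathbb R^n$, and no fixed number suffices in $\ell^2$.*

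*Proof.* By (4),
$$\max\{mr^{1+\lambda},\ mb^2r^{3+\lambda}\}\le\mu\kappa^2\le4\max\{mr^{1+\lambda},\ mb^2r^{3+\lambda}\}.$$
The maximum is at most $r/\rho_1$ when $r\le\rho_1$, and at least $r/\rho_1$ when $r\ge\rho_1$. Apply Theorems 1 and 3(a). ∎

**4. Applications.** Argyros [2, Remark 2] observed that if $F$ satisfies an autonomous equation $F'=T(F)$ with $T$ known, then $A=T(0)$ is available although $x^*$ is not. He used this to compute his radius. If the iteration itself uses $A$, then $b$ drops out of the radius altogether, and each step becomes a convex feasibility problem. We return to general $x_0$ and $r$.

THEOREM 4. *Let $F\in\mathcal P_\lambda(b,m,r)$, where $mr^{1+\lambda}\le1/6$ and $b$ is arbitrary, and suppose that $A=F'(x^*)$ is known. Put $t_0=r$, $\nu_i=mt_i^{1+\lambda}$ and $t_{i+1}=4\nu_it_i$. Let $x_{i+1}=x_i+s$, where $s$ is any solution of*
$$\begin{gathered}\|s\|\le t_i,\qquad \|A^{-1}[F'(x_i)+F''(x_i)s]-I\|\le2\nu_i,\\ \|A^{-1}[F(x_i)+\tfrac12(F'(x_i)+A)s]\|\le\tfrac14\nu_it_i .\end{gathered} \tag{17}$$
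*Then* (17) *is solvable at every step, $\|x_i-x^*\|\le t_i$, and $x_i\to x^*$ with R-order at least $2+\lambda$.*

*Conversely, if $mr^{1+\lambda}\ge C$, a method which is given $A$ still needs at least $n/2-1$ evaluations to locate a zero in Euclidean $\mathbb R^n$.*

*Proof.* By induction, $\nu_i\le1/6$ and $t_{i+1}\le\frac23t_i$. Assume $\|x_i-x^*\|\le t_i$, and put $s^*=x^*-x_i$. This vector satisfies the first inequality of (17), and it satisfies the second as in the proof of Lemma 2. The third follows from the error formula for the trapezoidal rule,
$$F(x_i)+\tfrac12(F'(x_i)+A)s^*=\int_0^1\big(\tau-\tfrac12\big)\,[F''(x_i+\tau s^*)-F''(x^*)](s^*)^2\,d\tau .$$

Let $P$ be the quadratic Taylor polynomial of $F$ at $x_i$. For $P$ the trapezoidal rule is exact:
$$P(x)-P(x')=\tfrac12[P'(x)+P'(x')](x-x'). \tag{18}$$
Take $x'=x_i$ in (18). Then every solution $s$ of (17), including $s^*$, satisfies $\|A^{-1}P(x_i+s)\|\le\frac54\nu_it_i$. Now take $x=x_i+s$ and $x'=x^*$ in (18). This gives
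$$(1-2\nu_i)\|s-s^*\|\le\tfrac52\nu_it_i .$$
Thus $\|x_{i+1}-x^*\|\le4\nu_it_i=t_{i+1}$. Since $t_{i+1}=4mt_i^{2+\lambda}$, the order follows.

For the converse, use the operators (16), all of which have $A=I$. ∎

REMARK 1. The gain from $\rho_0$ to $\rho_1$ requires evaluating $F''$. Consider a deterministic method which uses only $F$ and $F'$, at no more than $n-3$ points of $\mathbb R\times\mathbb R^{n-1}$, with $x_0=0$ and $r=3$. Following the resisting oracle technique of [8], run it on $(t^2+1,\ y)$. Choose a unit vector $a$ orthogonal to the $y$-components of its evaluation points and of its output. The method then behaves identically on
$$F(t,y)=\big(t^2+1-2\langle a,y\rangle^2,\ \ y-\langle a,y\rangle^2a\big).$$
This operator is quadratic, and its only zeros are $(\pm1,a)$. At both of them $b_F$ is at most an absolute constant. The output is at distance at least 1 from them, so the method fails once $br\ge C$. Together with (16), this shows that the radius $\rho_0$ of [2] has the optimal order among deterministic methods using a dimension-free number of values of $F$ and $F'$.

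REMARK 2. In the range $\sigma\le10^{-6}$, the cost found in Theorem 3 is due entirely to the affine invariant form of (2). Suppose that we also know a number $\alpha$ with
$$\|A^{-1}\|\le\alpha,\qquad \alpha\|F''(x)-F''(x^*)\|\le m\|x-x^*\|^\lambda\quad(x\in U(x^*,4r)).$$
In the normalization of Section 2, choose a candidate $y$ with $\|P'(y)^{-1}\|\le4\alpha$. One exists by (10). As in Lemma 5 we get $\|F(y)\|\le8\mu/\alpha$, so $\|F(y)\|_y\le32\mu\le1/(800\kappa)$, and $y$ is accepted. One evaluation then suffices in every Banach space.

EXAMPLE. Large values of $b$ occur near turning points in continuation. Let $E_1=E_2=\mathbb R$, $\lambda=1$ and
$$F(x)=e^x-1-x-\tau,$$
where $\tau>0$ is small. Let $x^*=\delta$ be the positive zero. For $r\le1/4$, conditions (2) hold with $b=e^\delta/(e^\delta-1)$ and $m=2b$, both of order $1/\delta$.

Since $F'(0)=0$, no convergence ball about $x^*$ for the methods (3) has radius greater than $\delta$. As $\delta\to0$, Theorem 1 guarantees a starting distance of order $\delta^{3/4}$ with one evaluation. Theorem 2(a) guarantees order $\delta^{2/3}$ with at most six evaluations. If $F'(x^*)$ is supplied, Theorem 4 guarantees order $\delta^{1/2}$.
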